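# On the number of solutions of variational systems under the directional criterion for the Aubin property

Claude

*Autonomous unpublished manuscript*

## Problem formulation

Let $H:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ be continuously differentiable, and let $\Gamma\subset\mathbb R^m$ be closed, convex and $C^2$-cone reducible at each of its points. Polyhedra, Lorentz cones, semidefinite cones and their products are such sets. Put

$$M(p,x):=H(p,x)+N_\Gamma(x),\qquad S(p):=\{x\mid 0\in M(p,x)\}.\tag{1}$$

These assumptions hold throughout. We fix a *reference point* $(0,\bar x)\in\operatorname{gph}S$ and write

$$B:=\nabla_pH(0,\bar x),\qquad c:=m-\operatorname{rank}B .$$

We call $c$ the *corank* of the parameterization.

Gfrerer and Outrata ([GO16a, Theorem 3], [GO16b]) proved that $S$ has the Aubin property around $(0,\bar x)$ under the following *criterion* (C).

- **(C1)** For each $v\in\mathbb R^n$ there is $u$ with $0\in DM(0,\bar x,0)(v,u)$.
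- **(C2)** If $(v,u)\ne0$, $0\in DM(0,\bar x,0)(v,u)$ and $(q^*,0)\in D^*M((0,\bar x,0);(v,u,0))(b^*)$, then $b^*=0$ (and so $q^*=B^Tb^*=0$).

They point out that $S$ may remain multivalued when $c>0$. In their example the reference solution splits into three. We ask: **into how many solutions can $\bar x$ split under (C)?**

Let $k$ be the largest number of solutions near $\bar x$ for small $p$. We show that, under (C), $k$ is finite and equals $1$ if $\operatorname{rank}B<n$. If $\operatorname{rank}B=n$, its least upper bound is as follows.

| | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
| $c=0$ | 1 | 1 | 1 |
| $c=1$ | 3 | $\infty$ | **2** |
| $c\ge2$ | $\infty$ | $\infty$ | $\infty$ |

If, in addition, the critical cone is polyhedral with $f$ faces, then

$$k\le\max\{1,\,2^{-n}f\}\quad(n\ge3),\qquad k\le\max\{1,\,f/2-2\}\quad(n=2).$$

Both bounds are attained. For complementarity problems with $n\ge 3$ the first one gives $k\le2^c$.

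## Applications

1) *Post-optimal analysis.* The bounds say how many equilibria have to be followed once (C) has been verified.
2) *Bilevel problems.* Under (C) and for $n\ge3$, the lower-level response is locally a union of $k$ Lipschitz functions. For $n=2$ there may be no continuous response at all.

The paper is arranged as follows:

(i) Tools of variational analysis;
(ii) Existing results;
(iii) Structure of the solution map;
(iv) Parameterizations of corank one;
(v) Systems with a polyhedral critical cone;
(vi) Examples;
(vii) Conclusion.

## Ad (i) Tools of variational analysis

The *directional limiting normal cone* $N_\Omega(\bar w;h)$ consists of the limits of regular normals to $\Omega$ at points $\bar w+t_jh_j$, where $t_j\searrow0$ and $h_j\to h$. The graphical derivative $D$ and the (directional) limiting coderivative $D^*$ arise from the tangent and normal cones to the graph, as in [GO16b].

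A multifunction is *strongly regular* at a point of its graph if its inverse has a single-valued Lipschitzian localization there. A map $\psi:\mathbb R^m\to\mathbb R^m$ is *$\kappa$-regular* at $z$ if it is a local homeomorphism at $z$ with a $\kappa$-Lipschitz local inverse. The set $\Gamma$ is *$C^2$-cone reducible* at $x$ if near $x$ it equals $\Xi^{-1}(C)$, where $C$ is a pointed closed convex cone, $\Xi$ is $C^2$, $\Xi(x)=0$ and $\nabla\Xi(x)$ is surjective.

Let $\Pi$ be the projection onto $\Gamma$, and put

$$\bar z:=\bar x-H(0,\bar x),\qquad K:=T_\Gamma(\bar x)\cap[H(0,\bar x)]^\perp .$$

The cone $K$ is the *critical cone*. We use five known results.

**(T1)** (Mordukhovich criterion, [RW98, Theorem 9.43].) If $Q$ has a closed graph and $|b|\le\kappa|x^*|$ whenever $x^*\in D^*Q(x,y)(b)$, then $Q$ is metrically regular around $(x,y)$ with modulus at most $\kappa$.

**(T2)** ([DR96] for polyhedral $\Gamma$, [MS25] in general.) If $\chi$ is $C^1$ and $\chi+N_\Gamma$ is metrically regular around a point of its graph, then it is strongly regular there.

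**(T3)** ([BCS98, Theorem 7.2], [BS00, Section 3.4.4].) The map $\Pi$ is directionally differentiable at $\bar z$. There is a symmetric matrix $\Upsilon$ such that $u=\Pi'(\bar z;h)$ if and only if $h\in u+\Upsilon u+N_K(u)$.

**(T4)** ([J68].) Let $\psi$ be $\lambda$-Lipschitz on the open ball $\mathbb B(a,\varrho)$ and $\kappa$-regular at each of its points. Then its local inverse at $a$ extends to a $\kappa$-Lipschitz right inverse on $\mathbb B(\psi(a),\varrho/\kappa)$, and

$$|\psi(z)-\psi(z')|\ge|z-z'|/\kappa\quad\text{for } z,z'\in\mathbb B(a,\varrho/(\kappa\lambda)).$$

With $A:=\nabla_xH(0,\bar x)+\Upsilon$, (T3) gives

$$DM(0,\bar x,0)(v,u)=Bv+Au+N_K(u).$$

We introduce the *normal maps*

$$\Phi(p,z):=H(p,\Pi(\bar z+z))+\bar z+z-\Pi(\bar z+z),\qquad G(z):=A\Pi_Kz+z-\Pi_Kz .$$

The zeros $z$ of $\Phi(p,\cdot)$ correspond bijectively to the points $x\in S(p)$, via $x=\Pi(\bar z+z)$ and $z=x-H(p,x)-\bar z$. In the same way, the solutions of the linearized system correspond to those of

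$$Bv+G(z)=0.\tag{2}$$

By (T3), the directional derivative of $\Phi$ at the origin is

$$\Psi(v,z)=Bv+G(\Theta z),\qquad \Theta z:=z-\Upsilon\,\Pi'(\bar z;z).$$

Here $\Theta$ is a positively homogeneous homeomorphism, with inverse $z\mapsto z+\Upsilon\Pi_Kz$.

Suppose that $K$ is polyhedral. For a face $F$ of $K$ put $F^*:=K^\circ\cap F^\perp$. The *cells* $\sigma_F:=F+F^*$ are $m$-dimensional and cover $\mathbb R^m$. On $\sigma_F$ the map $G$ equals a linear map $G_F$, whose determinant is that of the compression of $A$ to $\operatorname{span}F$.

**(T5)** ([R92].) For polyhedral $K$, the map $G$ is a homeomorphism if and only if all $\det G_F$ have the same nonzero sign.

If $G$ is a local homeomorphism at $z$, its local degree there is $\operatorname{sign}\det G_F\neq0$ for every cell containing $z$. This sign is therefore constant along any connected set of such points.

## Ad (ii) Existing results

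1) For $c=0$, the Aubin property forces local uniqueness. This is the content of (T2), due to Dontchev and Rockafellar [DR96] and to Ma and Sun [MS25], and it accounts for the first row of the table. Without reducibility it fails; see [MS25, Section 5] and the discussion in [OM26]. A forerunner is Murty's theorem [M72]: if a linear complementarity problem has the same finite number of solutions for all nonzero right-hand sides, then that number is one.

2) For $c>0$, criterion (C) has been made explicit for conic and implicit constraints in [GO17] and [BGO20]. These works establish the Aubin property and compute $DS$. To our knowledge, they and their successors do not bound the number of solutions.

**Remark.** The other version of the criterion [GO16a, Theorem 2] asks only for $q^*=0$ and for metric subregularity of $M$. It permits no bound, since it holds for $H\equiv0$ and $\Gamma=\mathbb R^m$.

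## Ad (iii) Structure of the solution map

This section reduces the count to equation (2), by the classical covering argument for proper local homeomorphisms.

**Lemma 1.** *Under (C2) there are $\kappa,\delta>0$ such that $\Phi(p,\cdot)$ is $\kappa$-regular at $z$ whenever*

$$0<|(p,z)|\le\delta,\qquad|\Phi(p,z)|\le\delta|(p,z)|.$$

*Proof.* Put $x=\Pi(\bar z+z)$, $y=\Phi(p,z)$ and $M_p=M(p,\cdot)$, so that $y\in M_p(x)$. We claim that, for small $\delta$ and some $\kappa_0$, one has $|b|\le\kappa_0|x^*|$ whenever $x^*\in D^*M_p(x,y)(b)$.

Otherwise there are nonzero $(p_j,z_j)\to0$ with $y_j=o(|(p_j,z_j)|)$, unit vectors $b_j\to b$, and $x_j^*\to0$ with $x_j^*\in D^*M_{p_j}(x_j,y_j)(b_j)$. Let $t_j:=|(p_j,x_j-\bar x)|$. Since

$$z_j=x_j-\bar x+y_j-H(p_j,x_j)+H(0,\bar x),$$

we have $|(p_j,z_j)|=O(t_j)$. Hence $t_j>0$ and $y_j=o(t_j)$.

Along a subsequence, $(p_j,x_j-\bar x)/t_j\to(v,u)\neq0$, and $0\in DM(0,\bar x,0)(v,u)$. The sum rule gives

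$$(\nabla_pH(p_j,x_j)^Tb_j,\,x_j^*)\in D^*M(p_j,x_j,y_j)(b_j).$$

Approximating these limiting normals by regular ones at distance $o(t_j)$, we get $(B^Tb,0)\in D^*M((0,\bar x,0);(v,u,0))(b)$. This contradicts (C2) and proves the claim.

By (T1) and (T2), $M_p^{-1}$ has a $(\kappa_0+1)$-Lipschitz localization $x(\cdot)$ around $(y,x)$. Then $y'\mapsto x(y')+y'-H(p,x(y'))-\bar z$ is a local inverse of $\Phi(p,\cdot)$. Its Lipschitz constant is bounded independently of $(p,z)$. $\square$

**Theorem 1.** *Assume (C). There are $\varepsilon,\ell>0$ and a neighborhood $U$ of $\bar x$ such that $S_U(p):=S(p)\cap U$ has the following properties.*

- *(a) $S_U(0)=\{\bar x\}$, and $|x-\bar x|\le\ell|p|$ whenever $x\in S_U(p)$ and $|p|<\varepsilon$.*
- *(b) Over $0<|p|<\varepsilon$, the graph of $S_U$ is a finite covering with nonempty fibers and locally $\ell$-Lipschitz sections.*
- *(c) Let $k$ be the largest cardinality of a fiber, and let $s$ be the number of connected components ("sheets") of this covering. The solutions of (2) form a covering of $\mathbb R^n\setminus\{0\}$ with the same $k$ and $s$. Moreover, $G$ is a local homeomorphism at $z$ for every nonzero solution $(v,z)$ of (2), and $G^{-1}(0)=\{0\}$.*
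- *(d) If $n\ge2$, every fiber has $k$ points. If $n\ge3$, then $s=k$, and $S_U$ is the union of $k$ Lipschitz functions on $|p|<\varepsilon$ whose graphs meet only at $(0,\bar x)$.*

*Proof.* Let $\lambda$ be a Lipschitz constant of $\Phi$ near the origin. As $t\searrow0$, the maps $\Phi_t(v,z):=\Phi(tv,tz)/t$ converge to $\Psi$ uniformly on bounded sets. Put

$$\varrho:=\min\{1/2,\ \delta/(4\lambda)\},\qquad \varrho':=\varrho/(\kappa\lambda).$$

*Step 1.* Let $\Psi(v,z_0)=0$ with $1\le|(v,z_0)|\le R$. For $|z-z_0|<\varrho$ and $t$ small, depending only on $R$,

$$|\Phi_t(v,z)|\le\delta/2\le\delta|(v,z)|.$$

By Lemma 1, (T4) applies to $\Phi_t(v,\cdot)$ on $\mathbb B(z_0,\varrho)$. Letting $t\searrow 0$ gives

$$|\Psi(v,z)-\Psi(v,z')|\ge|z-z'|/\kappa\quad\text{on }\mathbb B(z_0,\varrho').\tag{3}$$

By invariance of domain and homogeneity, $G$ is a local homeomorphism at $z$ for every nonzero solution $(v,z)$ of (2).

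*Step 2.* The case $v=0$, $z_0\ne0$ cannot occur, because $\Psi(0,\cdot)$ would then vanish on a ray, contrary to (3). By compactness there is $C$ such that $|z|\le C|v|$ for all zeros of $\Psi$, and $|z|\le C|p|$ for all zeros of $\Phi$ near the origin. This gives (a). For suitable $U$ and $\varepsilon$, the graph of $S_U$ corresponds to the zeros of $\Phi$ with $|z|\le C|p|$ and $|p|<\varepsilon$.

*Step 3.* Let $(p_0,z_0)$ be such a zero with $p_0\neq0$. Lemma 1 and (T4) show that, for $p$ near $p_0$, the map $\Phi(p,\cdot)$ has exactly one zero $z(p)$ in a fixed ball around $z_0$. They also give

$$|z(p)-z(p')|\le\kappa|\Phi(p,z(p'))|\le\kappa\lambda|p-p'|.$$

So the projection to the punctured ball is a local homeomorphism. It is proper by Step 2, and hence a finite covering. By Steps 1 and 2, the zeros of $\Psi$ with $v\ne0$ form a finite covering as well. Its fibers are nonempty by (C1).

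*Step 4.* Let $t$ be small. For each zero $(v,z_0)$ of $\Psi$ with $|v|=1$, Step 1 and (T4) give exactly one zero $z_t$ of $\Phi_t(v,\cdot)$ in $\mathbb B(z_0,\varrho')$. Moreover $|z_t-z_0|\le\kappa|\Phi_t(v,z_0)|$, which tends to $0$ uniformly. The map $(v,z_0)\mapsto(v,z_t)$ is continuous by uniqueness. It is injective because, by (3), the zeros of $\Psi(v,\cdot)$ are at least $\varrho'$ apart.

It is also onto for small $t$. Otherwise there are zeros $(v_j,z_j)$ of $\Phi_{t_j}$ with $t_j\searrow0$, $|v_j|=1$ and $|z_j|\le C$, such that $z_j$ is at distance at least $\varrho'$ from all zeros of $\Psi(v_j,\cdot)$. A cluster point of this sequence is a zero of $\Psi$, and the local section through it gives a contradiction.

Thus the two coverings are isomorphic over spheres, which proves (b) and (c).

The punctured ball is connected for $n\ge2$ and simply connected for $n\ge3$. In the latter case the covering is trivial. Its sections extend continuously to $p=0$ by (a), and they are $\ell$-Lipschitz along segments. This proves (d). $\square$

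When $B$ is injective, we identify the covering in (c) with the cone

$$Z:=\{z\neq0\mid G(z)\in\operatorname{rge}B\}.$$

**Corollary 1.** *Assume (C). If $\operatorname{rank}B<n$, then $G$ is a homeomorphism and $k=1$. If $c=0$, then $k=1$.*

*Proof.* If $Bv=0$ with $v\ne0$, then $(v,0)$ solves (2). So $G$ is a local homeomorphism at $0$, and a global one by homogeneity.

There remains the case of invertible $B$, where $Z=\mathbb R^m\setminus\{0\}$. For $m\ge3$ we get $k=s=1$. For $m=2$ the cone $K$ is polyhedral and $Z$ is connected, so (T5) applies. For $m=1$ there are two sheets, one on each side of $v=0$. $\square$

## Ad (iv) Parameterizations of corank one

The next bound depends neither on the dimension nor on the shape of $\Gamma$.

**Theorem 2.** *Assume (C), $c=1$ and $n\ge2$. Then $s\le2$. In particular, for $n\ge3$ the multifunction $S_U$ is the union of at most two Lipschitz functions.*

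*Proof.* By Corollary 1 we may assume that $B$ is injective, so $m=n+1$. Let $b$ span $(\operatorname{rge}B)^\perp$ and put $a:=A^Tb$. Write $z=u+u^*$ with $u=\Pi_Kz$ and $u^*\in N_K(u)$. Then

$$\varphi(z):=\langle b,G(z)\rangle=\langle a,u\rangle+\langle b,u^*\rangle,\qquad Z=\{\varphi=0\}\setminus\{0\}.$$

The function $\varphi$ is linear on $K$, on $K^\circ$, and on each cone $\mathbb R_+u+\mathbb R_+u^*$ with $u^*\in N_K(u)$.

*Regions.* The trace of a sheet on the unit sphere $\mathbb S^n\subset\mathbb R^m$ is a connected finite covering of $\mathbb S^{n-1}$, hence a topological $(n-1)$-sphere. By Alexander duality, the open cone $\{\varphi\ne0\}$ has exactly $s+1$ components. We call them *regions*.

At $z\in Z$ the map $G$ is a local homeomorphism, and it carries $Z$ locally onto a hyperplane. So $z$ lies in the closure of exactly one positive and one negative region. This pair of regions is locally constant on $Z$, and hence constant on each sheet.

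Consider the four convex sets

$$K_\pm:=\{u\in K\mid\pm\langle a,u\rangle>0\},\qquad P_\pm:=\{u^*\in K^\circ\mid\pm\langle b,u^*\rangle>0\}.$$

If $\varphi(u+u^*)>0$, then $u\in K_+$ or $u^*\in P_+$. The segment from $u+u^*$ to that point stays in $\{\varphi>0\}$. The same holds with the signs reversed. So every region contains one of the four sets, and $s\le3$.

Suppose that $s=3$. Then the four sets are nonempty and lie in four different regions. We show that each of the four pairs consisting of a positive and a negative region is separated by a sheet. This gives $s\ge4$, a contradiction.

First note that

$$N_K(u)\cap P_+=\emptyset\quad\text{for all }u\in K_+,\tag{4}$$

since otherwise a segment would join $K_+$ to $P_+$ within $\{\varphi>0\}$. In particular $K$ is not a subspace, so neither $K$ nor $K^\circ$ is a line.

*The pairs $(K_+,K_-)$ and $(P_+,P_-)$.* As $K$ is not a line, some segment from $K_+$ to $K_-$ avoids the origin. It crosses $Z$ at a point in the closure of both sets. The same argument applies to $K^\circ$.

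*The pairs $(K_+,P_-)$ and $(P_+,K_-)$.* We claim that $N_K(u)\cap P_-\ne\emptyset$ for some $u\in K_+$. If not, (4) shows that $N_K(u)\subset[b]^\perp$ for all $u\in K_+$. Choose $b'\in\{b,-b\}$ with $\langle a,b'\rangle\ge0$, and take $u\in K_+$.

Suppose that the ray $u+\mathbb R_+b'$ has a last point $u'$ in $K$. Then $u'\in K_+$. For small $\tau>0$ the point $w=u'+\tau b'$ satisfies $\Pi_Kw\in K_+$, so $w^*:=w-\Pi_Kw$ is orthogonal to $b'$. Therefore

$$|w^*|^2=\langle w^*,w\rangle=\langle w^*,u'\rangle\le0 .$$

Thus $w\in K$, contrary to the choice of $u'$. So the whole ray lies in $K$, and $b'\in K$. But then $\langle b',\cdot\rangle\le0$ on $K^\circ$, and one of $P_\pm$ is empty. This proves the claim.

Take $u\in K_+$ and $u^*\in N_K(u)\cap P_-$. The segment $[u,u^*]$ avoids the origin, and it passes through $Z$ from the region of $K_+$ to that of $P_-$. Replacing $b$ by $-b$ yields the last pair. $\square$

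## Ad (v) Systems with a polyhedral critical cone

**Theorem 3.** *Assume (C), and let $K$ be polyhedral with $f$ nonempty faces, including $K$ itself. Then either $G$ is a homeomorphism, in which case $k=1$, or the following bounds hold.*

- *(a) If $n=1$, then $s\le f$.*
- *(b) If $n\ge2$, then $s\le2^{-n}f$. In particular, $k\le2^{-n}f$ for $n\ge3$.*
- *(c) If $n=2$, then $k\le f/2-2$.*

*Proof.* Suppose that $G$ is not a homeomorphism. By Corollary 1, $B$ is injective.

All cells have the same lineality space $E=\operatorname{lin}K+K^\perp$, and $G(z+e)=G(z)+G(e)$ for $e\in E$. If $Z$ met $E$, then $G$ would be a local homeomorphism at $0$, and so a global one. Hence $Z\cap E=\emptyset$.

If $\sigma_F$ meets $Z$, then $G_F$ is nonsingular. Put

$$W_F:=G_F^{-1}(\operatorname{rge}B),\qquad C_F:=\sigma_F\cap W_F .$$

The polyhedral cone $C_F$ is pointed, so $\sigma_F\cap Z=C_F\setminus\{0\}$ is connected. Thus **each cell meets at most one sheet**. This proves (a). From now on let $n\ge2$.

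*General position.* The points outside $E$ at which $G$ is a local homeomorphism form an open cone containing $Z$. By compactness, this cone also contains the set $Z$ belonging to any matrix $B'$ close to $B$. Let $B_\theta$, $\theta\in[0,1]$, be the segment from $B$ to $B'$. Since $G^{-1}(0)=\{0\}$, the set

$$\{(\theta,v,z)\mid |v|=1,\ B_\theta v+G(z)=0\}$$

is a compact covering of $[0,1]\times\mathbb S^{n-1}$. So $k$ and $s$ are the same for $B$ and $B'$.

We may therefore assume that $B$ is generic in the following sense. For each nonsingular $G_F$ and each face $\tau$ of $\sigma_F$, either $W_F\cap\operatorname{span}\tau=\{0\}$ or $W_F+\operatorname{span}\tau=\mathbb R^m$.

By this transversality, every nonzero $C_F$ has dimension $n$. Each nonzero face of $C_F$ has the form $W_F\cap\tau$, where $\tau$ is the smallest face of $\sigma_F$ containing it, and its dimension is $n-\operatorname{codim}\tau$. The faces of $\sigma_F$ are the cones

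$$\tau=F_1+F_2^*,\qquad F_1\subset F\subset F_2,$$

where $F_1,F_2$ are faces of $K$. Here $\operatorname{codim}\tau=\dim F_2-\dim F_1$ and $\tau\subset\sigma_{F_1}\cap\sigma_{F_2}$.

*Proof of (b).* Fix a sheet, and let $\mathcal F$ be the set of faces of $K$ whose cells meet it. By the above, for $F\in\mathcal F$ each $j$-dimensional face of $C_F$ with $j\ge1$ determines a pair

$$F_1,F_2\in\mathcal F,\qquad F_1\subset F\subset F_2,\qquad\dim F_2-\dim F_1=n-j .\tag{5}$$

Different faces of $C_F$ determine different pairs. It suffices to show that $|\mathcal F|\ge2^n$.

Choose $F\in\mathcal F$ of maximal dimension $r$. Then $F_2=F$ in (5). A pointed $n$-dimensional polyhedral cone has at least $2^n-1$ nonzero faces. So we obtain at least $2^n-1$ different members $F_1$ of $\mathcal F$. Their dimensions range from $r-n+1$ to $r$, and only one of them has dimension $r$.

If $\mathcal F$ has a member of dimension less than $r-n+1$, we are done. Otherwise choose $F'\in\mathcal F$ of the minimal dimension $r-n+1$ and apply (5) to $C_{F'}$. Now $F_1=F'$. As $n\ge2$, the cone $C_{F'}$ has at least two extreme rays, and they give two different members of $\mathcal F$ of dimension $r$. One of these has not yet been counted. So $|\mathcal F|\ge2^n$.

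*Proof of (c).* Let the sheet cover the circle $|v|=1$ exactly $\omega$ times. Over this circle it is a closed curve, which the cells divide into $|\mathcal F|$ arcs. Consecutive arcs belong to faces whose dimensions differ by one, so $|\mathcal F|$ is even. Each $C_F$ is pointed, so each arc covers an angle less than $\pi$. Hence

$$\omega\le|\mathcal F|/2-1 .$$

If $s\ge2$, summation over the sheets gives (c).

Let $s=1$. All $\det G_F$ with $F\in\mathcal F$ have the same sign, so (T5) gives $|\mathcal F|<f$. The cone $K$ is not a subspace, because $E\neq\mathbb R^m$. By Euler's relation $f$ is even. Thus $|\mathcal F|\le f-2$, and (c) follows. $\square$

If $\Gamma$ is a box, then (1) is a mixed complementarity problem; this includes KKT systems of nonlinear programs. The cone $K$ is then a product of lines, points and $d$ half-lines, where $d$ is the number of *degenerate indices*. Hence $f=2^d$.

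**Corollary 2.** *Let $\Gamma$ be a box and assume (C).*

- *(a) If $n\ge3$, then $k\le\max\{1,2^{d-n}\}\le2^c$.*
- *(b) If $n\ge\max\{d,2\}$, then $M(0,\cdot)$ is strongly regular at $(\bar x,0)$.*

*Proof.* For polyhedral $\Gamma$, strong regularity means that $G$ is a homeomorphism [DR96]. Suppose it is not. Then $n=m-c$ and $d\le m$, so (a) follows from Theorem 3(b). In case (b), the proof of that bound forces $d=n$ and a single sheet meeting all cells. This contradicts (T5). $\square$

So for complementarity problems with $n\ge2$, criterion (C) goes beyond strong regularity only when there are more degenerate indices than parameters.

## Ad (vi) Examples

In Examples 1–3, $\Gamma=K$ is a polyhedral cone, $H(p,x)=Bp+Ax$ and $\bar x=0$. The graph of $M$ is then a closed cone. Its tangent cone at the origin is the graph itself, and its directional normal cone in a direction $w$ is its limiting normal cone at $w$.

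Consequently, (C) holds if $S(p)\ne\emptyset$ for all $p$ and $M(p,\cdot)$ is strongly regular at $(x,0)$ for every nonzero $(p,x)\in\operatorname{gph}S$.

**Example 1 (any $k\le2^c$ for complementarity problems).** Let $n,c\ge1$ and $1\le k\le2^c$. For $x=(y,\xi)\in K:=\mathbb R^n_+\times\mathbb R^c_+$ put

$$\alpha_j:=\frac{2^{j-1}}{k-1/2},\qquad\rho:=\sum_{i=1}^n(2y_i-p_i)+\langle\alpha,\xi\rangle,\qquad H(p,x):=(y-p,\ \rho\mathbf 1-\xi).$$

The first block gives $y=p^+$, so $\rho=|p|_1+\langle\alpha,\xi\rangle$. The second block gives $\rho\ge0$ and $\xi=\rho\mathbf 1_I$ for some $I\subset\{1,\dots,c\}$. With $\alpha(I):=\sum_{j\in I}\alpha_j\neq1$ we obtain

$$\rho\,(1-\alpha(I))=|p|_1 .$$

So $S(0)=\{0\}$. For $p\ne0$ there is one solution for each $I$ with $\alpha(I)<1$, and there are exactly $k$ such sets.

The first block is strongly monotone and does not involve $\xi$. For $p\neq0$ the second block is strictly complementary, and its active submatrix has determinant $\pm(1-\alpha(I))\ne0$. Hence (C) holds. Here $f=2^{n+c}$, so the choice $k=2^c$ gives equality in Theorem 3(b). For $c=1$ it gives equality in Theorem 2. $\triangle$

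**Example 2 (three variables, arbitrarily many solutions, no continuous selection).** Identify $\mathbb R^2$ with $\mathbb C$. For $N\ge3$ put

$$\zeta:=e^{i\pi/N},\qquad r:=\cos(\pi/N),\qquad P:=\operatorname{conv}\{\zeta^{2j}\}_j,\qquad Q:=\operatorname{conv}\{\zeta^{2j+1}\}_j=rP^\circ .$$

For $x=(t,y)\in\mathbb R\times\mathbb C$ and $p\in\mathbb C$ let

$$K:=\{(t,y)\mid t\ge0,\ y\in tP\},\qquad H(p,x):=(rt,\,-y-p).$$

With $\eta:=y+p$, the system reads

$$t\ge0,\qquad y\in tP,\qquad\eta\in tQ,\qquad\langle y,\eta\rangle=rt^2 .$$

If $t=0$, then $x=0$ and $p=0$. For $t=1$ the pairs $(y,\eta)$ form the closed polygonal line with the $2N$ vertices

$$(1,\zeta),\ (\zeta^2,\zeta),\ (\zeta^2,\zeta^3),\ (\zeta^4,\zeta^3),\ \dots$$

At the $j$-th vertex ($j=0,1,\dots$) one has $p=\eta-y=(-\zeta)^j(\zeta-1)$. Along each edge the argument of $p$ therefore decreases strictly, by $\pi-\pi/N$. The total is $2\pi(N-1)$. So every $p\neq0$ has exactly $N-1$ solutions, and they lie on a single sheet.

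The corresponding points $z=x-H(p,x)$ lie inside the cell of a one- or two-dimensional face, or in the relative interior of a wall between two such cells. Here $A=\operatorname{diag}(r,-1,-1)$. On a ray of $K$, its compression has the sign of $r-1<0$. On a two-dimensional face, take the basis $(1,y_0),(0,e)$, where $y_0$ is the midpoint and $e$ the unit direction of the edge of $P$. The form of $A$ in this basis is $\operatorname{diag}(r-r^2,-1)$.

All these determinants are negative. So $G$ has a Lipschitz local inverse at each such $z$, and (C) holds.

In this example $n=2$, $c=1$, $f=2N+2$ and $k=N-1=f/2-2$. Thus Theorem 3(c) is sharp for every even $f\ge8$. One turn around $p=0$ permutes the solutions cyclically. So $S$ has the Aubin property around $(0,0)$ but **no continuous selection on any neighborhood of $0$**.

For $N=3$, in the basis of extreme rays of $K$, the matrix is a positive multiple of the $3\times3$ matrix with entries $-1$ on the diagonal and $2$ elsewhere. That matrix goes back to Murty [M72]. $\triangle$

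**Example 3 (corank two, any $n$).** For $N\ge1$ put

$$\gamma_j:=(j,1/j),\qquad g(\xi):=\min_{1\le j\le N}\langle\gamma_j,\xi\rangle,\qquad J(\xi_1,\xi_2):=(\xi_2,\xi_1).$$

For $x=(\xi,y)\in\mathbb R^2\times\mathbb R^n$ let

$$K:=\{(\xi,y)\mid |y|_\infty\le g(\xi)\},\qquad H(p,x):=(J\xi,\ y-p).$$

Let $\partial g(\xi)$ be the convex hull of the active $\gamma_j$. Every solution satisfies $J\xi=\mu\gamma$ with $\gamma\in\partial g(\xi)$ and $\mu\ge|p-y|_1$. Then

$$g(\xi)=\beta\mu,\qquad \beta:=\langle\gamma,J\gamma\rangle>0 .$$

If $g(\xi)=0$, it follows that $x=0$ and $p=0$. If $g(\xi)>0$, the system is equivalent to

$$\xi=\mu J\gamma,\qquad\gamma\in\partial g(J\gamma),\qquad y=\Pi_{[-\beta\mu,\beta\mu]^n}(p),\qquad\mu=\sum_i(|p_i|-\beta\mu)^+>0 .$$

For each $\gamma$, the last equation has exactly one positive root if $p\ne0$, and none if $p=0$.

The indices $j$ and $j+1$ are both active exactly when $\xi_2/\xi_1=j(j+1)$. For $\xi=J\gamma$, this ratio increases from $j^2$ to $(j+1)^2$ as $\gamma$ runs through $[\gamma_j,\gamma_{j+1}]$. So $\gamma\in\partial g(J\gamma)$ holds exactly for the $N$ vectors $\gamma_j$ and for one interior point of each of the $N-1$ segments. Hence every $p\ne0$ has $2N-1$ solutions.

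To check strong regularity, fix a solution with $p\neq0$ and its vector $\gamma$. Perturb the first equation to $J\xi=\mu\gamma'+w$ with $\gamma'\in\partial g(\xi)$. Perturbations of the second block are changes of $p$. Near the fixed solution there are two cases.

- If $\gamma=\gamma_j$, then $\gamma'=\gamma$ and $\xi=J(\mu\gamma+w)$.
- If $\gamma$ is interior to a segment, both indices stay active, so $\xi=\tau J\gamma$. The vector $\gamma'$ ranges over a neighborhood of $\gamma$ in the line $\langle\cdot,J\gamma\rangle=\beta$. The equation is then equivalent to $\beta\tau=\beta\mu+\langle J\gamma,w\rangle$.

In both cases $\xi$ is linear in $(\mu,w)$, and $g(\xi)=\beta\mu+\langle J\gamma,w\rangle$. What remains is the equation

$$\mu=\sum_i\big(|p_i|-\beta\mu-\langle J\gamma,w\rangle\big)^+ .$$

Its right-hand side is nonincreasing in $\mu$, so its root is unique and Lipschitz in $(p,w)$. Thus (C) holds with $c=2$ and $k=2N-1$. Any larger corank is obtained by adding free variables with equations $x_i=0$. $\triangle$

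**Theorem 4.** *Among the systems (1) satisfying (C) and $\operatorname{rank}B=n$, the least upper bound of $k$ for given $n$ and $c$ is the entry of the table in the problem formulation. It is unchanged if $\Gamma$ is required to be a polyhedral cone.*

*Proof.* Corollary 1 gives the row $c=0$, and Example 3 gives the row $c\ge2$. For $c=1$ and $n\ge3$, use Theorem 2 and Example 1. For $c=1$ and $n=2$, use Example 2.

Let $c=n=1$. Then $m=2$, so $K$ is polyhedral with $f\le4$. Theorem 3(a) allows at most four sheets, and each side of $p=0$ has at least one. Hence $k\le3$. Equality holds in the example of [GO16a], where

$$H=(x_1-p,\ -x_2+x_2^2),\qquad \Gamma=\{x\mid |x_2|\le-x_1/2\}.$$

Criterion (C) is verified there. For $v<0$ the linearization has the three solutions $(v,0)$ and $(4v/3,\pm2v/3)$. $\square$

## Ad (vii) Conclusion

1) Under (C), the uniqueness theorem of [DR96] and [MS25] has a counterpart for non-surjective parameterizations. With at least three parameters, corank one permits at most two solutions over every reducible convex set. For complementarity problems, corank $c$ then permits at most $2^c$.

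2) The proof of Theorem 3(b) shows that, in general position, a sheet meets at least as many cells as an $n$-cube has vertices. This is similar in spirit to the theorem of Blind and Blind [BB90] on polytopes without triangular faces, which we do not use.

3) One case is not settled. For complementarity problems with $n=2$ that satisfy (C) and are not strongly regular, we have proved $s\le2^{d-2}$ and $k\le2^{d-1}-2$. The cones of Example 2 are not simplicial for $N\geq4$, and we do not know whether $k\le2^{d-2}$ holds in this class.
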